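# A $1/\log k$ Law for the Support Constraints of Sampled Hard Rules

Claude

*Autonomous unpublished manuscript*

**Abstract**

A rule quantified over an open set can be given to a support constraint machine by imposing it at $N$ random points. We determine how many of these pointwise constraints are support constraints. The setting is a single task on $\mathbb R^d$, hard rules $y_if\ge1$ on separated bounded open sets, a continuous positive sampling density, and a fixed coercive, rotationally symmetric regularization operator of order $2k>d$. The fraction of support constraints converges in mean square to a constant $\theta_{k,d}$ times the probability of the set where the unsampled rules are active. The probability that the sampled machine violates a rule has the same limit. The constant depends only on $k$ and $d$, and in every fixed dimension it is of exact order $1/\log(2k)$. For fixed rules and density, the finite-order truncations of a sufficiently narrow Gaussian kernel therefore have a limiting fraction of this order, whereas the limit for the Gaussian kernel is zero.

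**Keywords:** learning from constraints, support constraints, sampling-induced kernels, sparsity, higher-order obstacle problems.

## 1. Introduction

### 1.1 Motivations

Gnecco, Gori, Melacci, and Sanguineti (2015) represent a constrained learner as the convolution of a Green function with the *reactions* of its constraints. Only the *support constraints*, those with nonzero reaction, contribute. Two approximations connect their theory with ordinary kernel machines. A quantified constraint is sampled at unsupervised points (their Section 5), and the infinite-order operator of the Gaussian kernel is truncated at order $2k$ (their Section 3.6).

We ask how much sparsity survives these two steps. Hard rules on separated sets carry no noise, so one might expect almost all sampled constraints to become redundant. Failing that, one might expect the fraction of support constraints to fall quickly with $k$. We show that, wherever the rules are active on a set of positive volume, it falls exactly like the reciprocal of a logarithm.

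### 1.2 Overview of the main results

The assumptions are listed in Section 2.1. Let $S_N$ be the number of support constraints among $N$ points drawn from a density $p$. Let $V_N$ be the probability that the resulting machine violates a rule at a new point, and let $\Gamma$ be the set where the unsampled solution meets its rule with equality. Theorems 10–12 give, for all $k>d/2$,

$$
\frac{S_N}{N}\to\theta_{k,d}\,p(\Gamma),\qquad V_N\to\theta_{k,d}\,p(\Gamma),\qquad
\frac{c_d}{\log (2k)}\le\theta_{k,d}\le\frac{C_d}{\log (2k)} .
$$

The rules, the density, and the lower-order coefficients of the operator enter only through $p(\Gamma)$. Proposition 13 shows that $p(\Gamma)\ge1/2$ for truncated Gaussian and Matérn kernels of width at most $ck^{-5}$, where $c$ depends on the rules and on $p$.

The logarithm comes from holes in the sample. At unit sampling intensity, the size of the solution is governed by the holes within a distance polynomial in $k$. The largest of them have volume of order $\log k$, and we prove that this is also the volume per support constraint.

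### 1.3 Related literature

Sampled constraints were used by Diligenti et al. (2012), and rules on boxes by Melacci and Gori (2013). Giannini and Maggini (2019) give criteria for discarding logical constraints.

The closest results on sparsity concern soft-margin machines. Steinwart (2003a,b) proved asymptotic lower bounds governed by label noise. He also showed that, with the Gaussian kernel, the hinge loss, and suitable regularization, the fraction of support vectors tends to twice the Bayes risk. Bartlett and Tewari (2007) treated further losses. These noise terms vanish for our rules. Hsu et al. (2020) study the different regime in which the dimension grows with the sample. We know of no earlier determination of the limiting fraction for noiseless Sobolev machines, or of its dependence on $k$.

Several tools are borrowed. The leave-one-out link between $S_N$ and $V_N$ is classical (Vapnik (1998); Kowalczyk (2000)). The unsampled problem is a higher-order obstacle problem (Caffarelli and Friedman (1979)), and our localization is an energy method in the tradition of Bernis (1984). Lemma 15 is a dual form of positive quadrature on scattered nodes (Mhaskar et al. (2001)). The lower bound adapts the classical squared-polynomial argument for cubature formulas. The upper bound uses a test function of the type in Cohn and Elkies (2003) and the enlarged ghost sample of Komlós et al. (1992).

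Section 2 sets up the problem and proves local estimates. Section 3 proves the limit law, and Section 4 bounds $\theta_{k,d}$. Section 5 treats approximations of the Gaussian kernel, and Section 6 lists open issues. Two technical lemmas are in the Appendix.

## 2. Learning from sampled rules

Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $d$. We often absorb powers of $k$ into $C^k$. The norm $\|\cdot\|$ is that of $\mathcal L^2$, and $\nabla^j$ is the tensor of all derivatives of order $j$. We write $B_r=B(0,r)$, and *dyadic* means belonging to $2^{\mathbb Z}$.

### 2.1 Rules and support constraints

Fix an integer $k>d/2$ and coefficients $\rho_j\ge0$ with $\rho_0,\rho_k>0$. On $\mathcal W^{k,2}(\mathbb R^d)$ set

$$
L=\sum_{j=0}^k\rho_j(-\Delta)^j,\qquad \|f\|_P^2=\sum_{j=0}^k\rho_j\|\nabla^jf\|^2 .
$$

The Green function $g$ of $L$ is the reproducing kernel of this norm.

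**Definition 1** [RULES AND THEIR SAMPLING] *Let $\mathcal X_1,\dots,\mathcal X_m$ be bounded open sets with disjoint closures and union $\mathcal X$. Let $y:\mathcal X\to\{-1,1\}$ be constant on each $\mathcal X_i$. Let $x_1,x_2,\dots$ be independent points with a continuous positive density $p$ on $\mathcal X$. The function $f^\star$ minimizes $\|f\|_P$ subject to $yf\ge1$ on $\mathcal X$. The function $f_N$ minimizes it subject to $yf\ge1$ at $x_1,\dots,x_N$.*

Both minimizers exist and are unique. The Karush–Kuhn–Tucker conditions say that $f_N$ is the only feasible function of the form

$$
f_N=\sum_{\kappa=1}^N\alpha_\kappa y(x_\kappa)g(\cdot-x_\kappa),\qquad
\alpha_\kappa\ge0,\qquad \alpha_\kappa\big((yf_N)(x_\kappa)-1\big)=0. \tag{1}
$$

Applying $L$ shows that the coefficients are almost surely unique.

**Definition 2** [SUPPORT, VIOLATION, AND CONTACT] *With $p(E)=\int_Ep$, set*
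$$
S_N=\#\{\kappa:\alpha_\kappa>0\},\qquad V_N=p(\{yf_N<1\}),\qquad \Gamma=\{x\in\mathcal X:(yf^\star)(x)=1\}.
$$

**Lemma 3** *(i) Almost surely $f_N\to f^\star$ uniformly, also when a fixed point of $\mathcal X$ is added to the sample. (ii) One has $\alpha_\kappa>0$ if and only if the solution computed without $x_\kappa$ violates the rule at $x_\kappa$.*

**Proof.** (i) We have $\|f_N\|_P\le\|f^\star\|_P$. Every weak cluster point satisfies the rules on a dense set, so it equals $f^\star$. The norms then converge, and the convergence is strong, hence uniform.

(ii) If the solution without $x_\kappa$ obeys the rule at $x_\kappa$, it satisfies (1) with $\alpha_\kappa=0$. Conversely, if $\alpha_\kappa=0$, then $f_N$ satisfies the optimality conditions without $x_\kappa$. ■

### 2.2 Local solutions

For an operator $A=\sum_{j\le k}a_j(-\Delta)^j$ with $a_j\ge0$ and $a_k=1$, put

$$
a(u,w)=\sum_{j=0}^ka_j\langle\nabla^ju,\nabla^jw\rangle,\qquad A_+(t)=\sum_{j=1}^ka_jt^{2j}.
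$$

Call $A$ *admissible at scale $r$* if $a_j\le r^{-2(k-j)}$ for all $j$. It is then admissible at all smaller scales. A set $Z$ is *$h$-dense in $E$* if every point of $E$ is within distance $h$ of $Z$.

**Definition 4** [LOCAL SOLUTION] *Let $Z\subseteq\mathbb R^d$ be closed and $\Omega$ open. A function $u\in\mathcal W^{k,2}_{\rm loc}(\Omega)$ solves $(A,Z)$ in $\Omega$ if $u\ge0$ on $Z\cap\Omega$ and its reaction $\mu:=Au+1$ is a nonnegative measure supported in $Z\cap\{u=0\}$.*

One-sided variations show that $(\rho_k/\rho_0)(yf^\star-1)$ solves $(L/\rho_k,\mathbb R^d)$ in $\mathcal X$.

A *cutoff of $B_r$* is a function $\chi\in\mathcal C_c^\infty(B_r)$ with $0\le\chi\le1$. Convolving an indicator with $2k$ mollifiers gives, for $r'<r$, a cutoff with

$$
\chi=1\text{ on }B_{r'},\qquad |\nabla^j\chi|\le\big(Ck/(r-r')\big)^j\quad(j\le2k). \tag{2}
$$

Splitting the Fourier integral at $|\xi|=1/t$ gives

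$$
\|w\|_\infty\le C\big(t^{-d}\|w\|_1+t^{k-d/2}\|\nabla^kw\|\big)\qquad(t>0). \tag{3}
$$

**Proposition 5** [LOCAL ESTIMATES] *There is $\Lambda=\Lambda(d)\ge7d$ such that the following hold with $K:=2\Lambda k^3$.*

*(i) Let $u$ solve $(A,Z)$ in $B_r$, where $Z$ is $h$-dense. For some cutoff $\chi$ of $B_r$ equal to $1$ on $B_{r/2}$, the function $w=\chi u$ satisfies*
$$
a(w,w)+\tfrac12\|w\|_1\le A_+(Ck^3/r)\int_{B_r}u^2+(Ch)^{2k}r^d. \tag{4}
$$

*(ii) If also $h=0$ and $A$ is admissible at scale $r$, then $\sup_{B_{r/2}}u^2\le(Ck^3)^{2k}r^{-d}\int_{B_r}u^2$.*

*(iii) (Halving.) Let $u$ solve $(A,Z)$ in $B(z,KH)$, where $Z$ is $H/\Lambda$-dense and $|u|\le H^{2k}$. If $A$ is admissible at scale $KH$, then $|u|\le(H/2)^{2k}$ in $B(z,KH/2)$.*

**Proof.** (i) For every cutoff, $w=\chi u$ is nonnegative on $Z$ and vanishes on $\operatorname{supp}\mu$. By Lemma 15,
$$
a(u,w)=-\int w\le-\tfrac12\|w\|_1+\tfrac14a(w,w)+(Ch)^{2k}r^d .
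$$
Lemma 14 gives (4).

(ii) Admissibility allows us to replace $A_+(Ck^3/r)$ by $(Ck^3/r)^{2k}$, with a larger $C$. Use (3) with $t=r$, and bound $\|w\|_1$ by the Cauchy–Schwarz inequality.

(iii) Apply (i) around $x\in B(z,KH/2)$, with $r=\Lambda k^3H$ and $h=H/\Lambda$. The right-hand side of (4) is at most $\epsilon H^{2k+d}$, where
$$
\epsilon=C^k\Lambda^{d-2k}\le\big(C\Lambda^{-2/(d+1)}\big)^k
$$
because $2k\ge d+1$. By (3) with $t=H$, we get $|u(x)|\le C(\epsilon+\epsilon^{1/2})H^{2k}$. This is at most $4^{-k}H^{2k}$ if $\Lambda(d)$ is large. ■

**Proposition 6** [CONTACT SET] *Almost every point of $\Gamma$ is interior to $\Gamma$.*

**Proof.** Let $u=(\rho_k/\rho_0)(yf^\star-1)$, let $x\in\Gamma$ be a density point, and put $\phi(r)=\sup_{B(x,r)}u$. Proposition 5(ii) gives $\phi(r/2)\le o(1)\phi(r)$ as $r\to0$, so $\phi(r)=o(r^{2k})$. For small $r$, halving therefore applies at every $z\in B(x,r)$ with $H=r/K$. Since $Z=\mathbb R^d$, it can be repeated indefinitely, and $u(z)=0$. ■

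## 3. The limit law

### 3.1 The Poisson machine

**Definition 7** [TEMPERED SOLUTION] *Let $Z$ be nonempty and locally finite. A tempered solution for $Z$ solves $((-\Delta)^k,Z)$ in $\mathbb R^d$ and satisfies, for some $M$,*
$$
|u(x)|\le M(1+|x|)^{1/4}. \tag{5}
$$

**Proposition 8** [COMPARISON AND STABILITY]

*(i) Let $u,u'$ be tempered solutions for sets that agree outside a bounded Borel set $E$. If $|u|,|u'|\le\tau$ on $E$, then $\|\nabla^k(u-u')\|^2\le6\tau(\mu+\mu')(E)$.*

*(ii) Each $Z$ has at most one tempered solution $u_Z$.*

*(iii) Let $R_n\to\infty$, and let $u_n$ solve $(A_n,Z)$ in $B_{R_n}$, with $A_n$ admissible at scale $R_n$. If the $u_n$ satisfy (5) there with a common $M$, then $u_Z$ exists and $u_n\to u_Z$ locally uniformly.*

**Proof.** (i) For $v=u-u'$ and any cutoff $\chi$,
$$
a(v,\chi v)=-\int\chi u'\,d\mu-\int\chi u\,d\mu'\le\tau(\mu+\mu')(E).
$$
Apply Lemma 14 and let $r\to\infty$. Its first term is $O(r^{-2k+d+1/2})$, which tends to zero.

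(ii) With $E=\emptyset$, the difference is a polynomial of sublinear growth, hence a constant. Thus $\mu=\mu'$. This measure is nonzero, since otherwise testing $(-\Delta)^ku=-1$ with $\chi(\cdot/r)$ would contradict (5). Both solutions vanish on its support, so they coincide.

(iii) By (4), the sequence is bounded in $\mathcal W^{k,2}$ on each ball. Hence every subsequence has a further subsequence converging locally uniformly to some $u$. The reactions converge in distributions to $(-\Delta)^ku+1$. This limit is nonnegative, is supported in $Z$, and vanishes where $u>0$. So $u$ is tempered, and (ii) identifies it. ■

We next obtain (5) for random sets. Let $G(z,H)$ be the event that $Z$ is $H/\Lambda$-dense in $B(z,KH)$. Suppose that

$$
\mathbb P(Z\cap B=\emptyset)\le e^{-|B|/2}\quad\text{for every ball }B\subset B_{3R}. \tag{6}
$$

Covering $B(z,KH)$ by balls of radius $H/(2\Lambda)$ gives

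$$
\mathbb P(G(z,H)^c)\le Ck^{3d}e^{-cH^d}\qquad(|z|\le R,\ KH\le R). \tag{7}
$$

For $T\ge1$, call $Z$ *$(T,R)$-regular* if $G(z,H)$ holds for all $z\in\mathbb Z^d\cap B_R$ and all dyadic $H$ with
$$
T(1+|z|)^{1/(8k)}\le H\le R/K .
$$
Summing (7) shows that the probability of failure tends to zero as $T\to\infty$, uniformly in $R$.

Let $Z$ be $(T,R)$-regular with $R\ge2\sqrt d$, and let $u$ solve $(A,Z)$ in $B_{2R}$, with $A$ admissible at scale $R$. Then

$$
\sup_{B_{2R}}|u|\le\Big(\frac{R}{2K}\Big)^{2k}\quad\Longrightarrow\quad\text{(5) holds on }B_{R/2}\text{ with }M=CT^{2k}. \tag{8}
$$

Indeed, at each $z$ start from the dyadic $H\in(R/(2K),R/K]$ and halve until $H<T(1+|z|)^{1/(8k)}$. The final balls have radius at least $\sqrt d$, so they cover $B_{R/2}$.

**Proposition 9** [POISSON MACHINE] *Let $\Pi$ be a Poisson process of unit intensity on $\mathbb R^d$. Almost surely $u_\Pi$ exists and $u_\Pi(0)\ne0$. Define*
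$$
\theta_{k,d}:=\mathbb P(u_\Pi(0)<0).
$$
*Then $\mathbb E\,\#(E\cap\operatorname{supp}\mu_\Pi)=\theta_{k,d}|E|$ for every Borel set $E$.*

**Proof.** By (7), almost surely there is a $T$ for which $\Pi$ is $(T,R)$-regular for all $R$. In particular, $\Pi$ is $h$-dense in $B_{2R}$ with $h=o(R)$.

Let $v_R$ minimize $\frac12\|\nabla^kv\|^2+\int v$ over the functions in $\mathcal W_0^{k,2}(B_{2R})$ that are nonnegative on $\Pi$. It is a local solution, and $\|\nabla^kv_R\|^2=-\int v_R$. Lemma 15 gives $\|\nabla^kv_R\|=O(h^kR^{d/2})$. The Poincaré–Sobolev inequality then gives $\|v_R\|_\infty=O(h^kR^k)=o(R^{2k})$. By (8) and Proposition 8(iii), $v_R\to u_\Pi$. This proves existence and measurability, and the same argument applies to $\Pi\cup\{0\}$. By uniqueness, $u_\Pi$ is stationary.

Off $\Pi$, the function $u_\Pi$ is smooth and $(-\Delta)^ku_\Pi=-1$. All derivatives of a smooth function vanish almost everywhere on its zero set, so this zero set is null. Stationarity gives $\mathbb P(u_\Pi(0)=0)=0$.

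As in Lemma 3(ii), uniqueness shows that $0\in\operatorname{supp}\mu_{\Pi\cup\{0\}}$ if and only if $u_\Pi(0)<0$. The last claim follows from the Mecke formula $\mathbb E\sum_{x\in\Pi}\Phi(x,\Pi)=\int\mathbb E\,\Phi(x,\Pi\cup\{x\})\,dx$ (Last and Penrose (2017)). ■

For example, if $k=d=1$, then $u_\Pi(x)=-\frac12(x-s)(t-x)$ between consecutive points $s<t$. Thus $\theta_{1,1}=1$.

### 3.2 Convergence of the sampled machine

**Theorem 10** [LIMITING FRACTION OF SUPPORT CONSTRAINTS] *Under the assumptions of Section 2.1, both $S_N/N$ and $V_N$ converge in mean square to $\theta_{k,d}\,p(\Gamma)$.*

**Proof.** Take distinct $z_1,z_2\in\mathcal X$, each either interior to $\Gamma$ or outside $\Gamma$. By Proposition 6, this covers almost every pair. Let $f_N^i$ be either $f_N$ or the solution with $z_{3-i}$ added to the sample. We claim that the indicators of the events $\{(yf_N^i)(z_i)<1\}$, $i=1,2$, converge in law to independent Bernoulli variables with means $\theta_{k,d}1_\Gamma(z_i)$.

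If $z_i\notin\Gamma$, its indicator tends to zero by Lemma 3(i). Otherwise, choose $\delta>0$ so that $B(z_i,3\delta)$ lies in $\Gamma\setminus\{z_{3-i}\}$, $p\ge p(z_i)/2$ on this ball, and $L/\rho_k$ is admissible at scale $\delta$. Set

$$
\varepsilon=(Np(z_i))^{-1/d},\qquad R_N=\frac\delta\varepsilon,\qquad
u_N^i(x)=\frac{\rho_k}{\rho_0\,\varepsilon^{2k}}\big((yf_N^i)(z_i+\varepsilon x)-1\big),
$$

and let $Z_N^i=\{(x_\kappa-z_i)/\varepsilon\}$. By (1), $u_N^i$ solves $(A_N,Z_N^i)$ in $B_{3R_N}$. Here $A_N$ has coefficients $\rho_j\varepsilon^{2(k-j)}/\rho_k$ and is admissible at scale $R_N$.

The set $Z_N^i$ satisfies (6), and Lemma 3(i) gives $\sup_{B_{2R_N}}|u_N^i|=o(R_N^{2k})$. By (8), the bound (5) holds on $B_{R_N/2}$ with probability arbitrarily close to one, once $M$ and then $N$ are large.

On any fixed ball, the rescaled samples converge jointly in total variation to independent unit Poisson processes $\Pi^i$. We can therefore couple them so that $Z_N^i=\Pi^i$ on $B_{R_N'}$ with probability tending to one, where $R_N'\to\infty$ slowly.

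Fix $M$ and $\eta>0$. Consider the event that this agreement and (5) hold on $B_{R_N'}$ but $|u_N^i(0)-u_{\Pi^i}(0)|>\eta$. By Proposition 8(iii), it almost surely occurs for only finitely many $N$, so its probability tends to zero. Hence $u_N^i(0)\to u_{\Pi^i}(0)$ in probability. The limit is almost surely nonzero, which proves the claim.

Integrate the claim against $p(z_1)p(z_2)$. Without added points, we obtain
$$
\mathbb EV_N\to\theta_{k,d}\,p(\Gamma),\qquad \mathbb EV_N^2\to\big(\theta_{k,d}\,p(\Gamma)\big)^2 .
$$
With added points, Lemma 3(ii) gives the same two limits for $\mathbb ES_N/N$ and $\mathbb E[S_N(S_N-1)]/(N(N-1))$. ■

## 4. Dependence on the order of the operator

In this section $u=u_\Pi$ and $\mu=\mu_\Pi$. By (7), there is a dyadic $H\ge1$ with
$$
c\log(2k)\le H^d\le C\log(2k)
$$
such that, with probability at least $1-1/(2k)$, the event $G(0,H')$ holds for all dyadic $H'\ge H$. By (5), halving can start from any sufficiently large $H'$. Consequently

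$$
\mathcal A:=\{|u|\le H^{2k}\text{ on }B_{KH}\}\quad\text{satisfies}\quad\mathbb P(\mathcal A)\ge1-\frac1{2k}. \tag{9}
$$

### 4.1 Lower bound

**Theorem 11** [LOWER BOUND] *For all $k>d/2$, one has $\theta_{k,d}\ge c/\log(2k)$.*

**Proof.** Let $\ell=13\sqrt d\,kH$ and $Q=[0,\ell]^d\subset B_{KH}$. Suppose that $\mathcal A$ holds and that $Q$ contains fewer than $k^d$ points of $\operatorname{supp}\mu$. Some nonzero real combination $q$ of the functions $\prod_i\cos(\pi n_ix_i/\ell)$, $0\le n_i<k$, vanishes at all these points. Put
$$
\varphi=1_Q\,q^2\prod_{i=1}^d\sin^{2k}(\pi x_i/\ell).
$$
Then $\varphi\ge0$, $\varphi\in\mathcal W^{2k,\infty}(\mathbb R^d)$, and $\int\varphi\,d\mu=0$.

On $Q$, the function $\varphi$ is a $2\ell$-periodic trigonometric polynomial, even and of degree at most $4k$ in each variable. Bernstein's inequality in $\mathcal L^1$ yields
$$
\|\varphi\|_1=\Big|\int u\,\Delta^k\varphi\Big|\le H^{2k}\Big(\frac{4\pi\sqrt d\,k}{\ell}\Big)^{2k}\|\varphi\|_1<\|\varphi\|_1 ,
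$$
a contradiction. By Proposition 9 and (9), $\theta_{k,d}\,\ell^d\ge k^d/2$. ■

### 4.2 Upper bound

On a cube of volume comparable to $k^d\log k$, the function $u$ is very close to a polynomial with at most $k^d$ coefficients. This limits its zeros in $\Pi$, unless $u$ is smaller than the approximation error on a sizeable set. The main task is to exclude that possibility.

**Theorem 12** [UPPER BOUND] *For all $k>d/2$, one has $\theta_{k,d}\le C/\log(2k)$.*

**Proof.** Since $\theta_{k,d}\le1$, we may take $k$ large in terms of $d$. Fix a smooth radial probability density $\eta$ supported in $B_1$, and write $\eta_t=t^{-d}\eta(\cdot/t)$. On $\mathcal A$, testing $\mu=1+(-\Delta)^ku$ with the cutoff (2) for the radii $2k^2$ and $3k^2$ gives

$$
\mu(B_{2k^2})\le Ck^{2d}. \tag{10}
$$

*Step 1: a certificate that a ball is occupied.* Define $h$ by $|B_h|=\frac1{10}\log k$, so that $h$ is comparable to $H$. Let $\psi\neq0$ be a real Schwartz function with compactly supported Fourier transform. After a dilation of $\psi$, the function $\varphi_0=(1-|x|^2)\psi^2$ has positive integral. Put $\varphi=\chi\varphi_0(\cdot/h)$, where $\chi$ is the cutoff (2) for the radii $k^2/2$ and $k^2$. Then

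$$
\varphi\le0\text{ off }B_h,\quad \int\varphi\ge3,\quad |\varphi|\le C,\quad\|\varphi\|_1\le Ch^d,\quad\|\nabla^k\varphi\|\le(C/h)^k .
$$

The last bound follows from Leibniz's rule and $\|\nabla^j\varphi_0\|\le C^{j+1}$. Set $F=\varphi*\mu$. If $F(x)>0$, then $B(x,h)$ contains a point of $\Pi$.

We claim that, on $\mathcal A$, every ball of radius $k^{0.6}$ centered in $B_{k^2/2}$ contains a point where $F\ge1$. Let $\omega=\eta_t^{*2k}$ with $t=C_1H$. For large $C_1(d)$,
$$
\|\Delta^k\omega\|_1\le(C/t^2)^k\le(2H^2)^{-k}.
$$
Hence $|\omega*\mu-1|\le2^{-k}$ on $B_{2k^2}$, and $\omega*F=\varphi*(\omega*\mu)\ge2$ on $B_{k^2/2}$.

The density $\omega$ is supported in $B_{k^2/2}$. By Hoeffding's inequality, its mass outside $B_{k^{0.6}}$ is at most $2d\exp(-ck^{0.2}/H^2)$. By (10), $|F|\le Ck^{2d}$ on $B_{k^2}$. If $F<1$ throughout $B(x,k^{0.6})$, we would get $(\omega*F)(x)<2$. This proves the claim.

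*Step 2: flat cubes are rare.* Put $r=k^{0.9}$ and $\tau=(c_0H)^{2k}$, with $c_0(d)$ chosen below. Let $E\subset B_{k^2/2}$ be a cube of side $r$. Call a configuration *flat on $E$* if it has a tempered solution that satisfies the bound defining $\mathcal A$ and has $|u|\le\tau$ on $E$.

Suppose that two flat configurations agree outside $E$. Proposition 8(i) and (10) give, everywhere,
$$
|F-F'|\le\|\nabla^k(u-u')\|\,\|\nabla^k\varphi\|\le(Ck^{2d}\tau)^{1/2}(C/h)^k<1, \tag{11}
$$
provided that $c_0$ is small.

Now fix the configuration outside $E$. If it has a flat completion, choose one. The cube $E$ contains at least $k^{0.2}$ disjoint balls of radius $2k^{0.6}$. Step 1, applied to the chosen completion, gives at least $k^{0.2}$ disjoint balls $B(z_i,h)\subset E$ with $F(z_i)\ge1$.

By (11), *every* flat completion has $F'(z_i)>0$, and so has a point in each of these same balls. The Poisson process in $E$ is independent of the process outside $E$. Therefore

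$$
\mathbb P(\Pi\text{ is flat on }E)\le(1-k^{-0.1})^{k^{0.2}}\le\exp(-k^{0.1}). \tag{12}
$$

*Step 3: polynomial approximation.* Now put $t=\epsilon H$ and $\ell=\epsilon^2kt$, with $\epsilon(d)$ chosen below. For large $k$ we have $t\ge1$, $\ell\geq r$, and $2kt\le k^2$. Let $J$ denote convolution with $\eta_t$.

Expanding $(s+(1-s))^{2k}$ gives $1=s^kU_1(s)+(1-s)^kU_2(s)$. Each $U_i$ has degree at most $k$, and the absolute values of its coefficients sum to at most $8^k$. Thus
$$
u=J^kU_1(J)u+U_2(J)(I-J)^ku. \tag{13}
$$

By the mean value property, $\delta_0-\eta=-\Delta\zeta$ for an integrable $\zeta$ supported in $B_1$. Since $|\hat\zeta(\xi)|\le C/(1+|\xi|^2)$ and $2k>d$, we have $\|\zeta^{*k}\|_\infty\le C^k$. The second term of (13) equals $t^{2k}U_2(J)\zeta_t^{*k}*(\mu-1)$. On $\mathcal A$, by (10), it is bounded by $(Ct)^{2k}$ in $B_{k^2}$.

In the same ball, the $k$-th derivative of the first term is bounded by $(C/t)^kH^{2k}$. Let $q$ be the Taylor polynomial of that term at $0$, of degree less than $k$. On $[-2\ell,2\ell]^d$,

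$$
|u-q|\le\Big(\frac{C\ell}{kt}\Big)^kH^{2k}+(Ct)^{2k}\le(C\epsilon H)^{2k}\le e^{-k}\tau, \tag{14}
$$

provided that $\epsilon$ is small. Put
$$
Q=[-\ell,\ell]^d,\qquad W=\{x\in Q:|q(x)|\le e^{-k}\tau\}.
$$
Since $u$ vanishes on $\operatorname{supp}\mu$, on $\mathcal A$ we have $Q\cap\operatorname{supp}\mu\subset W\cap\Pi$.

*Step 4: $W$ has small volume.* Take a grid of cubes of side $r$. Let $\mathcal G$ be the event that $\mathcal A$ holds and that $\Pi$ is flat on no grid cube meeting $[-2\ell,2\ell]^d$. By (9) and (12), $\mathbb P(\mathcal G^c)\le1/k$. For $x\in Q$, the cube $x+[-r,r]^d$ contains a grid cube. On $\mathcal G$, by (14), it therefore contains a point where $|q|\ge\tau/2$.

Define polynomials
$$
q_0=q^2,\qquad q_i(x)=\frac1{2r}\int_{-r}^rq_{i-1}(x+se_i)\,ds\quad(1\le i\le d).
$$
Expansion in Legendre polynomials shows that the maximum of $q^2$ on a cube is at most $k^{2d}$ times its mean. Hence $q_d\ge k^{-2d}\tau^2/4$ on $Q$, and $\log(q_d/q_0)\ge k$ on $W$.

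On almost every line parallel to $e_i$, the polynomial $q_{i-1}$ is nonzero and has at most $2k$ complex roots $\gamma$. Factoring it gives
$$
\frac{q_i(x)}{q_{i-1}(x)}\le\prod_\gamma\Big(1+\frac r{|x_i-\gamma|}\Big).
$$
The logarithm of each factor has integral at most $2\int_0^\ell\log(1+r/s)\,ds\le Cr\log k$ over $[-\ell,\ell]$. Thus $\int_Q\log^+(q_d/q_0)\le Ckr\ell^{d-1}\log k$. By Markov's inequality, on $\mathcal G$,

$$
|W|\le Cr\ell^{d-1}\log k\le k^{d-0.05}. \tag{15}
$$

*Step 5: counting.* The set $W$ depends on $\Pi$, so we need a bound that is uniform over polynomials. Put $D=k^d$ and $\lambda=k^{0.04}$. Let $\mathcal F$ be the event that $\mathcal G$ holds and $\#(W\cap\Pi)\ge12D$. Form $\Pi'$ by adding to $\Pi$ an independent Poisson process of intensity $\lambda-1$.

Given a realization of $\Pi$ in $\mathcal F$, the number of added points in $W$ has mean at most $D$, by (15). With conditional probability at least $1/2$, the set $W\cap\Pi'$ then has at least $12D$ points, at least half of which belong to $\Pi$.

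Now condition on $\Pi'$ instead. Its points belong to $\Pi$ independently with probability $1/\lambda$. A fixed subset of size $n\ge12D$ has at least half its points in $\Pi$ with probability at most $2^n\lambda^{-n/2}\le(4/\lambda)^{6D}$.

The nonnegativity sets of a function space of dimension at most $D$ cut at most $(en/D)^D$ subsets from $n\ge D$ points (Vapnik (1998)). Within $Q$, the set $W$ is an intersection of two such sets for polynomials of degree less than $k$. If $\#(Q\cap\Pi')\le\lambda^2D/e$, there are therefore at most $\lambda^{4D}$ possibilities for $W\cap\Pi'$. Bounding the opposite case by Markov's inequality, we get
$$
\tfrac12\mathbb P(\mathcal F)\le\frac{e|Q|}{\lambda D}+\lambda^{4D}\Big(\frac4\lambda\Big)^{6D}\le k^{-0.03},
$$
because $|Q|$ is comparable to $D\log k$.

Outside $\mathcal F\cup\mathcal G^c$, the cube $Q$ contains at most $12D$ support points. Proposition 9 and the Cauchy–Schwarz inequality give
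$$
\theta_{k,d}|Q|\le12D+\mathbb E\big[\#(Q\cap\Pi)\,1_{\mathcal F\cup\mathcal G^c}\big]\le12D+C|Q|k^{-0.015}.
$$
Divide by $|Q|$. ■

## 5. Case study: approximating the Gaussian kernel

Consider the truncated Gaussian operator of Gnecco et al. (2015) and the Matérn operator:

$$
L=\sum_{j=0}^k\frac{\sigma^{2j}}{2^jj!}(-\Delta)^j\qquad\text{and}\qquad L=\Big(1-\frac{\sigma^2\Delta}{2k}\Big)^k. \tag{16}
$$

As $k\to\infty$, both symbols tend to that of the Gaussian kernel of width $\sigma$. In this section, constants may also depend on the rules and on $p$, but not on $k$ or $\sigma$.

**Proposition 13** [FINITE AND INFINITE ORDER] *For either operator in (16) and $\sigma\le1/2$, the set $\Gamma$ contains every point of $\mathcal X$ whose distance from $\partial\mathcal X$ is at least*
$$
C\sigma k^3\big(k\log(2k)+\log(1/\sigma)\big). \tag{17}
$$
*If $\sigma\le ck^{-5}$, then $p(\Gamma)\ge1/2$, and the common limit of $S_N/N$ and $V_N$ is of exact order $1/\log(2k)$. For the Gaussian kernel of any fixed width, both limits are zero.*

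**Proof.** Choose a feasible Schwartz function with compactly supported Fourier transform. One exists because such functions approximate every smooth compactly supported function uniformly. Both symbols in (16) lie between $1$ and $e^{|\xi|^2/2}$, so $\|f^\star\|\le\|f^\star\|_P\le C$.

Measure lengths in units of $\sigma$, and let $u=\rho_k(yf^\star-1)$. Then $\int_{\mathcal X}u^2\le C\sigma^{-d}$. Keeping only the zero-order term on the left of (4), with $h=0$, gives
$$
\int_{B(x,r/2)}u^2\le\big(e^{(Ck^3/r)^2}-1\big)\int_{B(x,r)}u^2 .
$$
Take $r=C'k^3$ with $C'$ large, and call the left-hand side $I(x)$. Covering $B(x,r)$ by balls of half its radius shows that $I(x)\le\frac12\sup_{B(x,r)}I$ whenever $B(x,2r)\subset\mathcal X$. At distance $s\ge2r$ from the boundary, it follows that $I(x)\le C\sigma^{-d}2^{-s/r}$.

In both cases $L/\rho_k$ is admissible at scale $r_1=1/(2k)$. If $s\ge Ck^3(k\log(2k)+\log(1/\sigma))$, Proposition 5(ii) gives $|u|\le(r_1/(2K))^{2k}$ on $B(x,r_1/2)$. Repeated halving gives $u(x)=0$, which proves the first claim.

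For $\sigma\le ck^{-5}$, the quantity (17) is at most $C(c+c^{3/5})$. Thus $p(\Gamma)\ge1/2$ for small $c$, and Theorems 10–12 apply.

For the Gaussian kernel, Lemma 3 holds with the same proof. The function $f^\star$ is real analytic and square integrable, so $\Gamma$ is null. Hence $\mathbb ES_N/N=\mathbb EV_{N-1}\to0$. ■

## 6. Conclusions and open issues

By Lemma 3(ii), every subsample that reproduces $f_N$ contains all its support constraints. When $p(\Gamma)$ is bounded below, discarding the other constraints therefore compresses a large sample by a factor of order $\log(2k)$, and no more. Equivalently, a small limiting fraction $\epsilon$ requires $k\ge\exp(c/\epsilon)$, and $k\ge\exp(C/\epsilon)$ suffices. The same is true of the probability of violating the rules.

These statements concern exact representation and exact fulfillment. The size of the violations tends to zero by Lemma 3(i), and sparse approximations of $f_N$ remain possible.

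We have not shown that $\theta_{k,d}\log k$ converges, nor tracked the dependence of the constants on $d$. Soft penalties and constraints that couple several tasks are also left open.

## Appendix A. Technical lemmas

The first lemma is a Caccioppoli inequality whose length scale is polynomial in $k$.

**Lemma 14** *Let $u\in\mathcal W^{k,2}_{\rm loc}(B_r)\cap\mathcal L^2(B_r)$ and $\beta,b\ge0$. Suppose that, for every cutoff $\chi$ of $B_r$, the function $w=\chi u$ satisfies*
$$
a(u,w)+\beta\|w\|_1\le\tfrac14a(w,w)+b .
$$
*Then, for some cutoff equal to $1$ on $B_{r/2}$,*
$$
a(w,w)+\beta\|w\|_1\le A_+(Ck^3/r)\int_{B_r}u^2+6b .
$$

**Proof.** Put $M^2=\int_{B_r}u^2$, $\gamma=2^{-1/(2k)}$, and $r_i=r(3-\gamma^i)/4$. By (2), there are cutoffs $\chi_i$ of $B_{r_{i+1}}$, equal to $1$ on $B_{r_i}$, with $|\nabla^l\chi_i|\le t_i^l$ for $l\le k$, where $t_i=Ck^2\gamma^{-i}/r$. Let $w_i=\chi_iu$ and $E_i=a(w_i,w_i)+4\beta\|w_i\|_1$. For fixed $u$, we have $E_i=O(2^i)$.

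Fix $i$, and write $v=w_{i+1}$, so that $w_i=\chi_iv$. Set
$$
\delta=\frac1{64},\qquad s=\frac{\delta}{2kt_i},\qquad T_j=\|\nabla^jv\|+s^{-j}M .
$$
Plancherel's theorem gives $\|\nabla^{j-l}v\|\le s^lT_j$ for $0\le l\le j$. By Leibniz's rule,
$$
\|\nabla^jw_i-\chi_i\nabla^jv\|\le\big((1+t_is)^j-1\big)T_j\le\delta T_j .
$$
Since $\chi_i\ge\chi_i^2$, for $1\le j\le k$ we obtain
$$
\langle\nabla^ju,\nabla^jw_i\rangle\ge\|\chi_i\nabla^jv\|^2-\delta T_j^2\ge\tfrac12\|\nabla^jw_i\|^2-2\delta T_j^2 .
$$
For $j=0$ this holds without the error term. Sum with weights $a_j$ and use the hypothesis. Since $A_+(1/s)\le2^iA_+(Ck^3/r)$, the result is
$$
E_i\le\tfrac14E_{i+1}+\tfrac14\,2^iA_+(Ck^3/r)M^2+4b .
$$
Iterating from $i=0$ proves the lemma, because $4^{-i}E_i\to0$. ■

**Lemma 15** *Let $w\in\mathcal W^{k,2}(\mathbb R^d)$ vanish outside $B_r$ and be nonnegative on a closed set that is $h$-dense in $B_r$. Then*
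$$
\int w\ge\tfrac12\|w\|_1-(Ch)^kr^{d/2}\|\nabla^kw\| .
$$

**Proof.** The case $h=0$ is immediate. For $h>0$, put $Ov(x)=\sup_{|z|\le h}|v(x+z)-v(x)|$. The negative part of $w$ satisfies $w_-\le Ow$ on $B_r$.

Let $\psi$ be a real Schwartz function with $0\le\hat\psi\le1$ and $\hat\psi=1$ on $B_1$. Write $w=\psi_t*w+v$, where $\psi_t=t^{-d}\psi(\cdot/t)$ and $t=C_1h$. For large $C_1(d)$,
$$
\|O(\psi_t*w)\|_1\le\|O\psi_t\|_1\|w\|_1\le C(h/t)\|w\|_1\le\tfrac14\|w\|_1 .
$$

The transform $\hat v$ vanishes on $B_{1/t}$, and $|\hat v|\le|\hat w|$. Apply the Sobolev inequality of order $k_0=\lfloor d/2\rfloor+1\le k$ on each ball $B(x,t)$, and integrate over $x$. This gives
$$
\|Ov\|^2\le C\sum_{j\le k_0}t^{2j}\|\nabla^jv\|^2\le Ct^{2k}\|\nabla^kw\|^2 .
$$
Thus $\int w_-\le\frac14\|w\|_1+Cr^{d/2}t^k\|\nabla^kw\|$. Finally, $\int w=\|w\|_1-2\int w_-$. ■

## References

P. L. Bartlett and A. Tewari. Sparseness vs estimating conditional probabilities: some asymptotic results. *J. of Machine Learning Research*, 8:775–790, 2007.

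F. Bernis. Compactness of the support for some nonlinear elliptic problems of arbitrary order in dimension $N$. *Communications in Partial Differential Equations*, 9, 1984.

L. A. Caffarelli and A. Friedman. The obstacle problem for the biharmonic operator. *Annali della Scuola Normale Superiore di Pisa*, 6, 1979.

H. Cohn and N. Elkies. New upper bounds on sphere packings I. *Annals of Mathematics*, 157:689–714, 2003.

M. Diligenti, M. Gori, M. Maggini, and L. Rigutini. Bridging logic and kernel machines. *Machine Learning*, 86:57–88, 2012.

F. Giannini and M. Maggini. Conditions for unnecessary logical constraints in kernel machines. arXiv:1909.00216, 2019.

G. Gnecco, M. Gori, S. Melacci, and M. Sanguineti. Foundations of support constraint machines. *Neural Computation*, 27:388–480, 2015.

D. Hsu, V. Muthukumar, and J. Xu. On the proliferation of support vectors in high dimensions. arXiv:2009.10670, 2020.

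J. Komlós, J. Pach, and G. Woeginger. Almost tight bounds for $\varepsilon$-nets. *Discrete & Computational Geometry*, 7:163–173, 1992.

A. Kowalczyk. Sparsity of data representation of optimal kernel machine and leave-one-out estimator. *Advances in Neural Information Processing Systems*, 13, 2000.

G. Last and M. Penrose. *Lectures on the Poisson Process*. Cambridge University Press, 2017.

S. Melacci and M. Gori. Learning with box kernels. *IEEE Trans. on Pattern Analysis and Machine Intelligence*, 35:2680–2692, 2013.

H. N. Mhaskar, F. J. Narcowich, and J. D. Ward. Spherical Marcinkiewicz–Zygmund inequalities and positive quadrature. *Mathematics of Computation*, 70:1113–1130, 2001.

I. Steinwart. Sparseness of support vector machines. *J. of Machine Learning Research*, 4:1071–1105, 2003a.

I. Steinwart. Sparseness of support vector machines—some asymptotically sharp bounds. *Advances in Neural Information Processing Systems*, 16, 2003b.

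V. N. Vapnik. *Statistical Learning Theory*. Wiley, 1998.
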